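# Paying Again and Again for a Rainy Day: Polylogarithmic Bounds for Multistage Stochastic Min-Cut in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golovin, Goyal and Ravi gave a constant factor approximation for two-stage demand-robust min-cut in undirected graphs, and asked how far their ideas carry over to stochastic optimization. We study stochastic min-cut with $k$ stages in directed graphs, on an explicitly given scenario tree. We give a randomized $2\ln(k+1)$-approximation. Our main result is that a loss polylogarithmic in $k$ is unavoidable. The natural linear program has integrality gap $\Omega(\sqrt{\log k})$. Assuming the Unique Games Conjecture, it is NP-hard to approximate the problem within $\Omega(\sqrt{\log k})$ for every sufficiently large fixed $k$. In contrast, multistage vertex cover and set cover have guarantees that do not depend on $k$.

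The lower bound shows that a rounding procedure cannot always "pay today" for demand that lies far in the future. We nest many such failures and force it to pay a comparable amount at each of them.

## 1 Introduction

In stochastic optimization with recourse, a planner learns the demands gradually while prices go up. With two stages, many covering problems can be approximated almost as well as their deterministic versions. With $k$ stages, the first guarantees deteriorated with $k$. Gupta *et al.* [8] and Hayrapetyan *et al.* [9] obtained $O(k)$-approximations for Steiner tree. Swamy and Shmoys [18] lost a factor of order $k$ for set cover, vertex cover and facility location, and they asked whether this dependence can be removed [19]. Byrka and Srinivasan [1] removed it for covering integer programs, including set cover and vertex cover.

One might hope that the number of stages is harmless for every well-behaved problem. Minimum cut is a natural test, since separating any set of terminals from a root takes polynomial time and has an exact linear programming relaxation.

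Dhamdhere *et al.* [3] introduced the two-stage robust and stochastic versions of min-cut. Golovin, Goyal and Ravi [5] gave a constant factor for the robust version by serving the costly scenarios completely in the first stage. The journal version of that work [4] gives a 4-approximation for the two-stage stochastic problem. These results concern undirected graphs with one terminal per scenario. Khandekar *et al.* [12] showed that robust min-cut is APX-hard. Gupta, Nagarajan and Ravi [6] treated scenarios specified by a cardinality bound, and observed that thresholding the terminals performs poorly in directed graphs. Gupta, Nagarajan and Vazirani [7] extended the cardinality model to many stages in undirected graphs.

We consider the following *$k$-stage stochastic min-cut* problem. The input contains a directed graph $G=(V,E)$, arc costs $c\ge 0$, and a root vertex $r$. It also contains a *scenario tree* $\mathcal T$ with at most $k$ nodes on any root-leaf path. (We speak of vertices of $G$ and nodes of $\mathcal T$.) Node $a$ is reached with probability $p_a>0$. Removing an arc $e$ there costs $\sigma_a c(e)$, where $\sigma_a>0$ is the same for all arcs. Each leaf $\ell$ specifies terminals $S_\ell\subseteq V\setminus\{r\}$.

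A solution chooses a set of arcs $E_a$ for every node $a$. For every leaf $\ell$, removing the arcs chosen on the path to $\ell$ must make all of $S_\ell$ unreachable from $r$. We call $w_a=p_a\sigma_a$ the *weight* of $a$. The goal is to minimize the expected cost $\sum_a w_a\,c(E_a)$.

### 1.1 Our Contributions

We first show that the loss is at most logarithmic in the number of stages, whatever the size of the graph and the number of scenarios. The relaxation (LP) is the natural one and is stated in Section 2.

**Theorem 1.1.** *There is a randomized polynomial time algorithm for $k$-stage stochastic min-cut in directed graphs, on an explicit scenario tree, whose expected cost is at most $2\ln(k+1)$ times the value of (LP).*

Our main results show that the number of stages does matter.

**Theorem 1.2.** *For every sufficiently large $k$, the integrality gap of (LP) on $k$-stage instances in directed graphs is $\Omega(\sqrt{\log k})$.*

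**Theorem 1.3.** *Assume the Unique Games Conjecture. There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $k$-stage stochastic min-cut in directed graphs within $c_0\sqrt{\log k}$. This holds under either one of the following restrictions:*

1. *The scenario tree is fixed, all outcomes of a stage are equally likely, and prices grow by the same factor in each stage.*
2. *Every scenario has a single terminal.*

The conjecture is due to Khot [13], and a proof of it has appeared in the recent preprint [17]. Given that result, the best ratio attainable in randomized polynomial time is $(\log k)^{\Theta(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not determine the exponent, which lies between $1/2$ and $1$.

The idea of the lower bound is as follows. A gap of less than $C$ would give a rounding procedure whose output changes little when its input changes little. We show this procedure a *staircase*: layers of nodes, each below the previous one, all of about the same total weight. If it pays for a layer only when that layer is needed, it pays once per layer. To avoid this, it must pay for higher layers early, on account of the demand below them. We prove that among $e^{O(C)}$ candidate ranges of depths there is one where it fails to do so. Nesting this argument $O(C)$ times yields a bad staircase within $e^{O(C^2)}$ stages.

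Several ingredients come from earlier work. The exponential rule in Section 2 is that of randomized ski rental [11]. Lemma 2.1 and the recursion inside Lemma 3.3 are relatives of Meyerson's logarithmic upper and lower bounds for the parking permit problem [15]. That lower bound does not apply directly, since a rounding procedure sees its entire input. Section 4 follows Manokaran *et al.* [14] in converting a labeling gap into hardness, and uses hypercubes as in Chawla *et al.* [2].

## 2 A Logarithmic Approximation

We begin by restating the problem in terms of labels. A node is *below* $a$ if it lies in the subtree rooted at $a$, including $a$ itself. Let $L$ be the set of leaves, and let $L_a$ be the set of leaves below $a$. A set $K$ of nodes *covers* a set $B$ of nodes if every node of $B$ is below some node of $K$. Let $g(B)$ be the minimum weight of a cover of $B$. The function $g$ is monotone and subadditive.

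A *labeling* assigns a set $A_v\subseteq L$ to each vertex $v$, such that $A_r=\emptyset$ and $\ell\in A_v$ whenever $v\in S_\ell$. Its cost is
$$\sum_{(v,v')\in E}c(v,v')\,g(A_{v'}\setminus A_v).$$
A labeling gives a solution of the same cost: remove each arc $(v,v')$ at the nodes of an optimal cover of $A_{v'}\setminus A_v$. Conversely, a solution gives a labeling of no greater cost: let $A_v$ be the set of scenarios in which $v$ is unreachable. So we may work with labelings.

The relaxation has variables $x_a(e)\ge0$ and $f_\ell(v)\in[0,1]$:
$$
\begin{aligned}
\min\ &\sum_{e}\sum_a c(e)\,w_a\,x_a(e) &&\text{(LP)}\\
\text{s.t. }&\sum_{a:\,\ell\in L_a}x_a(v,v')\ge f_\ell(v')-f_\ell(v) &&\text{for } \ell\in L,\ (v,v')\in E,\\
&f_\ell(r)=0,\quad f_\ell(v)=1&&\text{for }\ell\in L,\ v\in S_\ell .
\end{aligned}
$$

A first attempt is to label $v$ with $\{\ell:f_\ell(v)\ge\theta\}$ for a random $\theta$. However, the relaxation can raise all values in a subtree with one payment, while these values may cross $\theta$ one at a time. We therefore add a whole subtree to the label when enough of it is present.

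For $A\subseteq L$, define the *load* of a leaf to be $s_\ell(A)=w_\ell$ if $\ell\in A$, and $0$ otherwise. For an internal node, let
$$s_a(A)=\min\Big\{w_a,\sum_{b\text{ child of }a}s_b(A)\Big\}.\tag{2.1}$$
At the root of $\mathcal T$, this recursion computes $g(A)$. Let $\varphi(x)=((k+1)^x-1)/k$, so that $\varphi(0)=0$ and $\varphi(1)=1$.

> **Algorithm for Multistage Stochastic Min-Cut**
>
> 1. Solve (LP).
> 2. Choose $\theta$, and a number $\xi_a$ for each node $a$, independently and uniformly from $(0,1]$.
> 3. Say that $a$ *fires* for $A$ if $\xi_a\le\varphi(s_a(A)/w_a)$. Let $\mathrm{cl}(A)$ be the union of $L_a$ over the nodes that fire.
> 4. Output the solution given by the labels $A_v=\mathrm{cl}(\{\ell:f_\ell(v)\ge\theta\})$.

**Proof of Theorem 1.1.** The map $\mathrm{cl}$ is monotone, $A\subseteq \mathrm{cl}(A)$, and $\mathrm{cl}(\emptyset)=\emptyset$. Hence Step 4 gives a labeling.

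Fix an arc $e=(v,v')$. Start with the vector $f(v)\in\mathbb R^L$. For each node $d$ in turn, add $x_d(e)$ to all coordinates in $L_d$. The final vector dominates $f(v')$. By monotonicity and subadditivity, it suffices to bound the expected cost of the growth of the label in each of these steps.

Consider the step that adds $x=x_d(e)$ to the current vector $h$. Put $\psi(\theta)=s_d(\{\ell:h_\ell\ge\theta\})\in[0,w_d]$. By Lemma 2.1 below, the expected cost of this step is at most
$$2\ln(k+1)\int_0^1\big(\psi(\theta-x)-\psi(\theta)\big)\,d\theta\ \le\ 2\ln(k+1)\,x\,w_d .$$
Summing over nodes and arcs proves the theorem. □

**Lemma 2.1.** *If $A\subseteq A'$ and $A'\setminus A\subseteq L_d$, then*
$$\mathbb E\,g\big(\mathrm{cl}(A')\setminus \mathrm{cl}(A)\big)\le 2\ln(k+1)\,\big(s_d(A')-s_d(A)\big).$$

*Proof.* Raise the loads of the leaves in $A'\setminus A$ at unit rate, one leaf at a time, and update the other loads by (2.1). Write $\varphi_a=\varphi(s_a/w_a)$. Charge $w_a$ when $a$ begins to fire at a moment when no strict ancestor fires. The charged nodes cover $\mathrm{cl}(A')\setminus\mathrm{cl}(A)$. By independence, the expected charge accrues at rate
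$$\sum_a \varphi'(s_a/w_a)\,\dot s_a\prod_{b\text{ strict ancestor of }a}(1-\varphi_b).$$
Only nodes on the path to the current leaf contribute.

Suppose some node $b$ on this path has $s_b=w_b$. Then the loads at and above $b$ do not change, and the product vanishes strictly below $b$. So the rate is zero.

Otherwise every load on the path, including $s_d$, grows at unit rate. Since $\varphi'=\ln(k+1)(\varphi+1/k)$, the rate is
$$\ln(k+1)\sum_a\Big(\varphi_a+\frac1k\Big)\prod_b(1-\varphi_b)\le2\ln(k+1).$$
Here the terms $\varphi_a\prod_b(1-\varphi_b)$ are probabilities of disjoint events, and the path has at most $k$ nodes. Integrating gives the lemma. □

## 3 The Integrality Gap

Fix an integer $C\ge1$ and set
$$m=17C,\qquad n=2^m,\qquad N=\lceil e^{64C}\rceil,\qquad \Lambda=m(N+1)^m .$$
Let $k$ be any integer with $k\ge 8n\Lambda+2$. This bound is $e^{O(C^2)}$, so for every large $k$ we can take $C=\Omega(\sqrt{\log k})$. Also set
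$$U=k2^k,\qquad \eta=\frac1{16(N+1)},\qquad D=\frac{4nU}{\eta}.$$

The scenario tree is the complete $D$-ary tree with depths $0,\dots,k-1$. All children of a node are equally likely, and prices grow by a factor $D/2$ per stage. Thus a node at depth $t$ has weight $2^{-t}$.

A set $B$ of nodes is *light* if, for every node $a$, the part of $B$ below $a$ has weight at most $w_a$. Subsets of light sets are light, and a light set satisfies $w(B)\le g(B)$.

### 3.1 Stable Roundings

A *profile* is an $n$-tuple $P=(P_1,\dots,P_n)$ of subsets of $L$. It plays the role of a fractional label. Define the directed distance
$$\mathrm{dist}(P,Q)=\min_{\pi}\ \frac1n\sum_{i=1}^n g(Q_{\pi(i)}\setminus P_i),$$
where $\pi$ ranges over the permutations of $\{1,\dots,n\}$.

A *rounding* is a map $\Phi$ from profiles to subsets of $L$ such that $\Phi(P)\supseteq\bigcap_iP_i$ and $\Phi(\emptyset,\dots,\emptyset)=\emptyset$. A random rounding is *$C$-stable* if
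$$\mathbb E\,g\big(\Phi(Q)\setminus\Phi(P)\big)\le C\,\mathrm{dist}(P,Q)\qquad\text{for all }P,Q.\tag{3.1}$$

**Proposition 3.1.** *There is no $C$-stable random rounding.*

Suppose for a contradiction that $\Phi$ is one. Conjugating $\Phi$ by a uniformly random automorphism of $\mathcal T$ preserves (3.1). So we may assume that its distribution is invariant under automorphisms.

If $P_i\subseteq Q_i$ for all $i$, then $\mathrm{dist}(Q,P)=0$. Hence $\Phi(P)\subseteq\Phi(Q)$ in every outcome of positive probability, and we may treat $\Phi$ as monotone.

### 3.2 Scores

We first measure how early $\Phi$ pays for a node. Choose $u$ uniformly from $\{1,\dots,U\}$, independently of $\Phi$. A set $X\subseteq L$ *meets* a node $b$ if $X\cap L_b\ne\emptyset$. It *occupies* $b$ if $b$ is below some node $a$ such that $X$ meets at least $u$ children of $a$. Let $X^*$ be the set of occupied nodes.

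**Lemma 3.1.** *For fixed $X\subseteq Y\subseteq L$, we have $\mathbb E_u\,g(Y^*\setminus X^*)\le2g(Y\setminus X)$.*

*Proof.* Let $K$ be an optimal cover of $Y\setminus X$. Then $|K|\le2^kw(K)$. Call $a$ *crossing* if $Y$ meets at least $u$ of its children and $X$ does not. Let $K'$ be the set of crossing nodes that are not below any node of $K$. Then $K\cup K'$ covers $Y^*\setminus X^*$.

Suppose $a$ is not below a node of $K$. Each child of $a$ met by $Y$ but not by $X$ has a node of $K$ below it. So the probability that $a$ is crossing is at most $1/U$ times the number of nodes of $K$ below $a$. Each node has fewer than $k$ strict ancestors, and all weights are at most 1. Therefore $\mathbb E\,w(K')\le k|K|/U\le w(K)$. □

A *height function* is a map $f:L\to\mathbb Z\cup\{-\infty\}$. For an integer $\theta$, define the profile
$$P(f,\theta)=\big(\{f\ge\theta\},\{f\ge\theta-1\},\dots,\{f\ge\theta-n+1\}\big).$$
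The *score* $T_b(f)$ is the largest $\theta$ for which $\Phi(P(f,\theta))$ occupies $b$, or $-\infty$ if there is none. By monotonicity, $b$ is occupied exactly when $\theta\le T_b(f)$.

The following facts hold in every outcome, directly from the definitions.

- $T_b(f)$ is nondecreasing in $f$, and $T_b(f+h)=T_b(f)+h$ for integers $h$.
- $T_b(f)\ge T_a(f)$ when $b$ is below $a$.
- $T_b(f)\le\max f+n$, and $T_b(f)\ge\min_{L_b}f$ when $b$ is internal.

The next lemma contains everything else we need about $\Phi$. Sums over $\theta$ range over the integers.

**Lemma 3.2.**

*(a) If $f\le f'$, then*
$$\mathbb E\sum_\theta g\big(\{b:T_b(f)<\theta\le T_b(f')\}\big)\le2C\sum_\theta g\big(\{f<\theta\le f'\}\big).$$

*(b) If $f$ takes values in $[-n,0]$ on $L_a$ and is $-\infty$ elsewhere, then*
$$\mathbb E\sum_\theta g\big(\{b:T_b(f)=\theta\}\big)\le4Cw_a .$$

*(c) Suppose $f\le n$ everywhere, $f\ge0$ on $L_a$, and $f$ is identically zero below at least $D/2$ children of $a$. If $b$ is below one of these children, then $\mathbb E\,T_b(f)\le\mathbb E\,T_a(f)+\eta$.*

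*Proof.* (a) By Lemma 3.1 and (3.1), the expectation of the term for $\theta$ is at most $2C\,\mathrm{dist}(P(f,\theta),P(f',\theta))$. Bound this distance using the identity permutation, and sum over $\theta$. Each set $\{f<\theta\le f'\}$ appears $n$ times with coefficient $1/n$.

(b) In the same way, the expectation of the term for $\theta$ is at most $2C\,\mathrm{dist}(P(f,\theta+1),P(f,\theta))$. These two profiles share $n-1$ entries. Matching the shared entries bounds the distance by
$$\tfrac1n\,g(\{\theta-n+1\le f\le\theta\}).$$
This is at most $w_a/n$, and it vanishes unless $-n\le\theta\le n-1$.

(c) We have $0\le T_a(f)\le T_b(f)\le2n$. The set $\Phi(P(f,T_a(f)+1))$ does not occupy $a$, so it meets fewer than $U$ children of $a$. It occupies no node below any other child, so all those nodes have score $T_a(f)$.

Exchanging two children below which $f$ is zero fixes both $f$ and $a$. By invariance, $\Pr[T_b(f)\ne T_a(f)]\le 2U/D$. The expected difference is thus at most $4nU/D=\eta$. □

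**Choosing the stages.** We now pass to a range of depths in which scores have a common baseline. Let $\chi_a$ be the height function that is $0$ on $L_a$ and $-\infty$ elsewhere. For an internal node $a$ at depth $t$, the number $\delta_t=\mathbb E\,T_a(\chi_a)$ depends only on $t$ and lies in $[0,n]$. If $b$ is below $a$, then $\chi_b\le\chi_a$. So Lemma 3.2(c) gives $\delta_{t'}\le\delta_t+\eta$ for $t\le t'\le k-2$.

Since $8n\Lambda\le k-2$, there is an $s$ with $s+\Lambda\le k-2$ and $\delta_s-\delta_{s+\Lambda}\le1/8$. It follows that $\delta_t\ge\delta_s-1/8-\eta$ for all $t\in[s,s+\Lambda]$.

Fix a node $o$ at depth $s$ and put $T^0=T_o(\chi_o)$. All nodes chosen from now on are below $o$ and have depth at most $s+\Lambda$.

For such a node $b$, the variable $T_b(\chi_o)-T_b(\chi_b)$ is a nonnegative integer. Its mean is at most $1/8+2\eta\le1/4$. As $T_b(\chi_o)\ge T^0$, we obtain
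$$\Pr\big[T_b(\chi_b)<T^0\big]\le\tfrac14 .\tag{3.2}$$

### 3.3 Staircases

Let $Y$ be a set of nodes and let $1\le H\le n$ be an integer. Define $f_{Y,H}$ to be $H$ on the leaves below $Y$, $0$ on the rest of $L_o$, and $-\infty$ elsewhere. The *lead* of $b$ given $Y$ is
$$\mathrm{lead}_H(b\mid Y)=\frac1H\,\mathbb E\big[T_b(f_{Y,H})-T^0\big].$$
It measures how much earlier $b$ is paid for because of the demand at $Y$. The variable in brackets is nonnegative and nondecreasing in $Y$.

Put $H_i=2^{m-i}$. A *staircase with $i$ steps* is a sequence of light sets $B_0,\dots,B_i$, called its layers. Each layer lies at a single depth, and $B_0$ is a single node. For each $j<i$ we require:

1. Every node of $B_{j+1}$ is strictly below a node of $B_j$.
2. $w(B_{j+1})\ge(1-\frac1{2m})\,w(B_j)$.
3. The average of $\mathrm{lead}_{H_j}(b\mid B_{j+1})$ over $b\in B_j$ is at most $1/8$.

A *copy* of a staircase is its image under an automorphism fixing $o$. By invariance, a copy is again a staircase.

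Let $\Lambda_0=0$ and $\Lambda_{i+1}=N(\Lambda_i+m)$. By induction $\Lambda_i+m\le m(N+1)^i$, so $\Lambda_m\le\Lambda$. The following lemma is the main step.

**Lemma 3.3.** *Let $0\le i\le m$. Every range of depths $[t,t+\Lambda_i]\subseteq[s,s+\Lambda]$ contains a staircase with $i$ steps.*

*Proof.* A single node handles $i=0$. Assume the lemma for some $i<m$, and suppose that $[t,t+\Lambda_{i+1}]$ contains no staircase with $i+1$ steps. Throughout this proof, leads are taken with $H=H_i$.

By induction, this range contains $i$-step staircases $\mathcal B_N,\dots,\mathcal B_1$, listed from top to bottom, with a gap of at least $m$ in depth after each one. Call the nodes at depth $t+\Lambda_{i+1}$ *bottom nodes*. Let $\mathcal B_0$ be the staircase consisting of one bottom node.

*Towers.* A *tower* is a sequence $F_N,\dots,F_j$ built as follows. The set $F_N$ is the last layer of a copy of $\mathcal B_N$. Given $F_{h}$, place one copy of $\mathcal B_{h-1}$ below each of its nodes, and let $F_{h-1}$ be the union of their last layers.

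Below each $b\in F_h$, the set $F_{h-1}$ has weight at most $2^{-m}w_b\le w_b/(2m)$. It follows that every $F_h$ is light. It also follows that their union has weight at most $2w_a$ below any node $a$. So every subset $B$ of the union satisfies $w(B)\le 2g(B)$.

For a set $Y$ of bottom nodes, write
$$W_h(Y)=\sum_{b\in F_h}w_b\,\mathrm{lead}(b\mid Y),\qquad W_{>j}(Y)=\sum_{h>j}W_h(Y).$$
Let $\kappa_j=1/8-j\eta$. Let $\rho_0=0$ and $\rho_j=\rho_{j-1}+e^{-\rho_{j-1}}$. Since $e^{\rho_j}\ge e^{\rho_{j-1}}+1$, we have $\rho_N\ge\ln(N+1)>64C$.

**Claim.** *Let $F_N,\dots,F_j$ be a tower, and let $Y$ be a set of bottom nodes, none of them below $F_j$. Put $\lambda=W_j(Y)/w(F_j)$. Then there is a nonempty light set $Z$ of bottom nodes below $F_j$, with the same weight below each node of $F_j$, such that*
$$W_{>j}(Y\cup Z)-W_{>j}(Y)\le\big(4C-\rho_j(\kappa_j-\lambda)\big)\,w(Z).\tag{3.3}$$

The claim finishes the proof. Apply it with $j=N$ and $Y=\emptyset$. The left side of (3.3) is zero. By Lemma 3.2(c), $\lambda\le\eta$, so $\kappa_N-\lambda\ge1/16$. The right side is then negative, a contradiction.

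We prove the claim by induction on $j$. For $j=0$, take $Z=F_0$ and apply Lemma 3.2(a) to $f_{Y,H}\le f_{Y\cup Z,H}$. Its right side is at most $2CH\,w(Z)$. By the bound $w(B)\le2g(B)$, its left side is at least $\frac H2\big(W_{>0}(Y\cup Z)-W_{>0}(Y)\big)$. This gives (3.3).

*Filling $F_j$.* Now let $j\ge1$, and abbreviate $\rho=\rho_{j-1}$ and $\gamma=\kappa_j-\lambda$. We construct disjoint sets $Z_1,Z_2,\dots$ below $F_j$. Write $Y_q=Y\cup Z_1\cup\dots\cup Z_q$, and put
$$x_q=\frac{w(Z_1)+\dots+w(Z_q)}{w(F_j)},\qquad y_q=\frac{W_j(Y_q)-W_j(Y)}{w(F_j)} .$$
Thus $x_q$ records how full $F_j$ is, and $y_q\ge 0$ records how much its average lead has grown. Initially $x_0=y_0=0$. We stop as soon as $x_q\ge1-\frac1{2m}$.

To construct $Z_q$, choose for each $b\in F_j$ a child with no node of $Y_{q-1}$ below it. At least $D/2$ children qualify, because at most $2^k$ nodes of $Y_{q-1}$ are below $b$. Place a copy of $\mathcal B_{j-1}$ below each chosen child. This extends the tower by a set $F_{j-1}$.

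By Lemma 3.2(c), the average lead of $F_{j-1}$ given $Y_{q-1}$ is at most $\lambda+y_{q-1}+\eta$. The claim for $j-1$ therefore provides a set $Z_q$ with
$$W_{>j-1}(Y_q)-W_{>j-1}(Y_{q-1})\le\big(4C-\rho(\gamma-y_{q-1})\big)\,w(Z_q).\tag{3.4}$$

Each $Z_q$ is nonempty, so the process stops. We have $w(Z_q)\le w(F_{j-1})\le w(F_j)/(2m)$, so $x_q\le1$ throughout.

The union $Z_1\cup\dots\cup Z_q$ has weight exactly $x_qw_b$ below each $b\in F_j$. It is also light. For nodes deeper than $F_j$, this holds because different sets $Z_h$ use different children. For the other nodes, it holds because $F_j$ is light and $x_q\le 1$.

*Choosing when to stop.* Summing (3.4) over the first $q$ rounds gives
$$\frac{W_{>j}(Y_q)-W_{>j}(Y)}{w(F_j)}\le(4C-\rho\gamma)x_q-\Big[y_q-\rho\sum_{h=1}^qy_{h-1}(x_h-x_{h-1})\Big].$$
If for some $q\ge1$ the bracket is at least $e^{-\rho}\gamma x_q$, then $Z=Z_1\cup\dots\cup Z_q$ satisfies (3.3) and the claim holds. When $\gamma\le0$, this happens at $q=1$.

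Suppose instead that $\gamma>0$ and this never happens. Then for every $q\ge0$,
$$y_q\le G_q:=e^{-\rho}\gamma+\rho\sum_{h=1}^qy_{h-1}(x_h-x_{h-1}).$$
Hence $G_q\le G_{q-1}\big(1+\rho(x_q-x_{q-1})\big)$, which gives $y_q\le e^{-\rho}\gamma\,e^{\rho x_q}\le\gamma$.

So after the last round, the average lead of $F_j$ given $Y_q$ is at most $\lambda+\gamma\le1/8$. The set $F_j$ is a disjoint union of last layers of copies of $\mathcal B_j$. One of these layers, call it $B_i$, has average lead at most $1/8$ given $Y_q$.

Let $B_{i+1}$ be the part of $Y_q$ below $B_i$. It is light, and its weight is $x_qw(B_i)\ge(1-\frac1{2m})w(B_i)$. Replacing $Y_q$ by its subset $B_{i+1}$ cannot increase any lead. Thus $B_{i+1}$ extends this copy to a staircase with $i+1$ steps, contrary to our assumption. This proves the claim and the lemma. □

**Proof of Proposition 3.1.** Take a staircase $B_0=\{a\},B_1,\dots,B_m$ from Lemma 3.3. Every layer has weight at least $(1-\frac1{2m})^mw_a\ge w_a/2$.

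For $\ell\in L_a$, put $f(\ell)=-H_i$, where $i$ is the largest index such that $\ell$ is below $B_i$. Put $f=-\infty$ outside $L_a$. For $i<m$ and $b\in B_i$,
$$\chi_b-H_i\ \le\ f\ \le\ f_{B_{i+1},H_i}-H_i .$$
Call such a node $b$ *good* if
$$-H_i\le T_b(f)-T^0<-H_i/2 .\tag{3.5}$$

By (3.2), the first inequality in (3.5) fails with probability at most $1/4$. By condition 3 and Markov's inequality, the second fails with probability at most $1/4$ on average over $b\in B_i$. So the good nodes of $B_i$ have expected weight at least $w(B_i)/2\ge w_a/4$.

The intervals in (3.5) are disjoint for different $i$. In any outcome, the good nodes with a given score $\theta$ therefore belong to one layer. They form a light set, so their weight is at most $g(\{b:T_b(f)=\theta\})$. Consequently
$$\mathbb E\sum_\theta g\big(\{b:T_b(f)=\theta\}\big)\ge\frac m4\,w_a>4Cw_a ,$$
which contradicts Lemma 3.2(b). □

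**Proof of Theorem 1.2.** There are finitely many roundings, and (3.1) is a rational linear system in their probabilities. By Proposition 3.1 and Farkas' lemma, there are rational numbers $c(P,Q)\ge0$ such that every rounding satisfies
$$\sum_{P,Q} c(P,Q)\,g(\Phi(Q)\setminus\Phi(P))>C\sum_{P,Q} c(P,Q)\,\mathrm{dist}(P,Q).$$
After scaling, we have for every rounding $\Phi$
$$\sum_{P,Q}c(P,Q)\,\mathrm{dist}(P,Q)\le1,\qquad\sum_{P,Q}c(P,Q)\,g\big(\Phi(Q)\setminus\Phi(P)\big)\ge C.\tag{3.6}$$

Take the profiles as vertices, with arc costs $c(P,Q)$. Let $r=(\emptyset,\dots,\emptyset)$ and $S_\ell=\{P:\ell\in\bigcap_iP_i\}$. The labelings of this instance are exactly the roundings, so its optimum is at least $C$.

For the relaxation, let $f_\ell(P)$ be the fraction of indices $i$ with $\ell\in P_i$. Let $\pi_{PQ}$ be a permutation attaining $\mathrm{dist}(P,Q)$, and fix an optimal cover of each set $Q_{\pi_{PQ}(i)}\setminus P_i$. Let $x_a(P,Q)$ be the fraction of these $n$ covers that contain $a$. This is feasible for (LP) and has value at most 1. The gap is therefore at least $C=\Omega(\sqrt{\log k})$. □

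## 4 Extension to Hardness of Approximation

The fractional solution above is, on each arc, an average of integral labels. This lets us turn (3.6) into a reduction.

A *unique game* has variables taking values in $[R]=\{1,\dots,R\}$. A constraint $(v,v',\omega)$, where $\omega$ is a permutation of $[R]$, asks that $\omega$ map the value of $v$ to the value of $v'$. We use the following two statements.

**Unique Games Conjecture [13, 17].** *For every $\varepsilon\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish games where some assignment satisfies a $1-\varepsilon$ fraction of the constraints from games where no assignment satisfies more than an $\varepsilon$ fraction.*

The *influence* of a bit on a function of a uniformly random bit string is the probability that flipping the bit changes the value.

**Lemma 4.1.** *[10] (see also [16, Section 9.6]) For every $I$ there is a $\tau>0$ with the following property, whatever the number of bits. If a Boolean function takes both values with probability at least $1/8$, and its influences sum to at most $I$, then some bit has influence at least $\tau$.*

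**Proof of Theorem 1.3.** Keep the scenario tree of Section 3 and the numbers in (3.6). Let $M$ be the number of profiles. Set
$$\alpha=\frac1{mM},\qquad I=\frac{6\cdot2^kC}{\alpha},\qquad\beta=\frac{24\cdot2^kC}{\tau},$$
where $\tau$ is a rational number given by Lemma 4.1 for this $I$. Choose $\varepsilon>0$ smaller than both $1/(\beta M)$ and $\frac1{12}(\frac{\tau}{2I})^2$. All these quantities depend only on $k$.

*Construction.* Given a unique game, choose a constraint uniformly, and with probability $1/2$ replace $(v,v',\omega)$ by $(v',v,\omega^{-1})$. Both endpoints of this random ordered constraint have the same distribution $\mu$.

The graph has a vertex $(v,P,z)$ for every variable $v$, profile $P$ and string $z\in[n]^R$. Since $n=2^m$, we also view $z$ as $R$ blocks of $m$ bits. All vertices whose profile is $(\emptyset,\dots,\emptyset)$ are merged into $r$. The vertex $(v,P,z)$ belongs to $S_\ell$ when $\ell\in\bigcap_iP_i$.

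There are three kinds of arcs leaving $(v,P,z)$.

1. *Test arcs* go to $(v,Q,\pi_{PQ}z)$ for each $Q$, where $\pi_{PQ}$ acts on every coordinate. The cost is $c(P,Q)\,\mu(v)\,n^{-R}$.
2. *Cube arcs* go to $(v,P,z')$ for each $z'$ that differs from $z$ in one bit. The cost is $\alpha\,\mu(v)\,n^{-R}$.
3. *Game arcs* go to $(v',P,z')$ for each ordered constraint $(v,v',\omega)$, where $z'_{\omega(i)}=z_i$. The cost is $\beta n^{-R}$ times the probability of that ordered constraint.

For fixed $k$, the construction takes polynomial time.

*Completeness.* Suppose an assignment $\iota$ satisfies a $1-\varepsilon$ fraction of the constraints. Give $(v,P,z)$ the label $P_{z_{\iota(v)}}$. This is a valid labeling.

By (3.6), the test arcs contribute at most 1. Only the $m$ bits in block $\iota(v)$ can change a label, and $g\le1$. So the cube arcs contribute at most $\alpha mM=1$. Game arcs of satisfied constraints join equal labels, so the game arcs contribute at most $\beta\varepsilon M\le1$. The optimum is at most 3.

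*Soundness.* Suppose some labeling has cost at most $C/2$. Call a variable $v$ *flat* if, for every $P$, a single label is used on at least a $7/8$ fraction of the vertices $(v,P,z)$.

For a flat $v$, these majority labels form a rounding. For each $P$ and $Q$, at least $3/4$ of the corresponding test arcs have the majority labels at both ends. By (3.6), the test arcs of $v$ contribute at least $\frac34C\mu(v)$. Hence a random variable $v\sim\mu$ is non-flat with probability at least $1/3$.

For a bit $j$, let $\mathrm{Inf}_j(v)$ be the sum over $P$ of the influence of $j$ on the label of $(v,P,z)$. Let $\mathrm{Inf}(v)=\sum_j\mathrm{Inf}_j(v)$. For an ordered constraint, let $\Delta$ be the sum over $P$ of the probability, over $z$, that its game arc joins different labels.

Cube arcs and game arcs come in opposite pairs of equal cost, and $g\ge2^{1-k}$ on nonempty sets. Therefore
$$\mathbb E\,\mathrm{Inf}(v)\le\frac{2^kC}{2\alpha}=\frac I{12},\qquad\mathbb E\,\Delta\le\frac{2^kC}{2\beta}=\frac\tau{48}.$$
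By Markov's inequality, with probability at least $\frac13-\frac3{12}=\frac1{12}$ a random ordered constraint $(v,v',\omega)$ satisfies all of the following:

- $v$ is non-flat;
- $\mathrm{Inf}(v)\le I$ and $\mathrm{Inf}(v')\le I$;
- $\Delta\le\tau/4$.

Consider such a constraint. For some $P$, no label of $(v,P,z)$ has frequency $7/8$ or more. Then some set of labels has total frequency in $[1/8,7/8]$. Indeed, take the most frequent label if its frequency is at least $1/8$, and otherwise add labels until the total reaches $1/8$.

Applying Lemma 4.1 to the indicator of this set gives a bit $j$, in some block $i$, with $\mathrm{Inf}_j(v)\ge\tau$. The corresponding bit $j'$ in block $\omega(i)$ has $\mathrm{Inf}_{j'}(v')\ge\tau-2\Delta\ge\tau/2$.

For each variable, list the blocks that contain a bit $j$ with $\mathrm{Inf}_j\ge\tau/2$. Independently assign each variable a uniformly random member of its list, or any value if the list is empty. For the constraints just considered, both lists have size at most $2I/\tau$ and contain a satisfying pair. The expected fraction of satisfied constraints is thus at least $\frac1{12}(\frac\tau{2I})^2>\varepsilon$.

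So it is NP-hard to distinguish optimum at most 3 from optimum greater than $C/2$. Since $C=\Omega(\sqrt{\log k})$, this proves the theorem under the first restriction.

*Single terminals.* Start with the instance for $k-1$ stages and add one more stage. Give each old leaf $\ell$ one child for each terminal in $S_\ell$, all equally likely, and multiply the price by $|S_\ell|$. Each child then has the same weight as $\ell$. Arcs removed at the children can be removed at $\ell$ instead at no extra cost, so the optimum does not change. This proves the theorem under the second restriction. □

## 5 Conclusion

We have shown that the integrality gap of $k$-stage stochastic min-cut in directed graphs lies between $\Omega(\sqrt{\log k})$ and $2\ln(k+1)$. Under the Unique Games Conjecture, the same bounds hold for its approximability. Thus a dependence on the number of stages can be necessary even when the deterministic problem is easy and all prices inflate together.

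The main remaining question is the correct exponent of $\log k$. The square root arises because each of the $O(C)$ steps of our staircase multiplies the number of stages by $e^{O(C)}$. Our lower bound also uses directions in an essential way, since one-way distances are what force a stable rounding to be monotone. It makes no claim about undirected graphs.
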